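# The MSE of the Box-LASSO Decoder Beyond Gaussian Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic mean square error (MSE) of the Box-LASSO decoder in a real-valued massive MIMO system with Rayleigh fading, i.i.d. large-scale gains known to the receiver, and LMMSE channel estimates from orthogonal pilots. The law of the gains may vary with the number of antennas, provided that the estimation error and the distribution of the finite average power over the links converge. This covers the i.i.d. Gaussian channel, sparse channels of bounded average degree, and their mixtures. The MSE converges, and its limit is continuous in the limiting power distribution. When the mean number of strong links per antenna is finite, the limit is given by a distributional fixed-point system, which we prove has exactly one solution. Without strong links it reduces to the known Gaussian formula, and with them that formula can fail. The main tool is a dimension-free stability bound for the Box-LASSO under independent Gaussian columns of bounded total covariance. It needs neither strong convexity nor a rank condition.

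**Index Terms.** LASSO, box constraint, massive MIMO, channel estimation, sparse channels, cavity method.

## I. Introduction

The LASSO [2] estimates a sparse vector $\mathbf s_0$ from $\mathbf r=\mathbf A\mathbf s_0+\mathbf w$ by minimizing

$$F(\mathbf s)=\tfrac12\|\mathbf r-\mathbf A\mathbf s\|^2+\gamma\|\mathbf s\|_1. \tag{1}$$

The Box-LASSO [3] also confines each entry to an interval, which suits generalized space-shift keying (GSSK). Alrashdi, Alrashdi, Alghadhban and Eleiwa [1, Theorem 1] computed its limiting MSE for an estimated i.i.d. Gaussian channel, assuming that a scalar max-min problem has a unique solution. Three lines of work bear on how far such a result extends.

The first treats Gaussian matrices, by approximate message passing (AMP) [4] or the convex Gaussian min-max theorem (CGMT) [5]. It includes well-conditioned correlated designs [6].

The second proves universality, meaning that the Gaussian answer persists for other matrices. This is known for the optimal cost [7], for the estimator under independent or block-dependent entries [8], [9], and for AMP on sparse matrices of growing degree [10]. For structured matrices, the results of [11] need a strongly convex objective; see also [12, Sec. 4.5.3]. Failures of universality are described in [13] for data satisfying a Poincaré inequality.

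The third concerns matrices with a bounded number of significant entries per row, which arise in MIMO under blockage or strongly unequal path losses. Here $\ell_1$ recovery has been studied by the non-rigorous cavity method [14]. There are rigorous results for Bayesian detection [15] and for spectra [16]. We know of no proof of the limiting LASSO or Box-LASSO error in this regime. One obstacle is that, without strong convexity, the optimal cost need not determine the minimizer.

### A. Contributions

- We extend [1, Theorem 1] to i.i.d. large-scale gains with any limiting power distribution of finite mass (Theorem 1). Unlike [7]–[10], this includes channels on which the Gaussian formula is false.
- For a finite mean number of strong links, we give the limiting equations and prove existence and uniqueness of their solution. Uniqueness is a hypothesis in [1].
- We prove that a small convex separable penalty barely moves the Box-LASSO solution, uniformly in the dimension, for independent Gaussian columns of bounded total covariance (Theorem 2). The covariances may differ and have any rank.

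We borrow the Lindeberg method of [7], the objective method of [17], and the two-copy technique of [18]. The use of vanishing regularization for a convex problem on a sparse graph follows [19]. The split into Gaussian and Poisson parts appears for spectra in [16]. The step we believe to be new is the proof of Theorem 2, which recovers each entry of the solution from the residual by translating the noise.

### B. Organization

Section II gives the model, Section III the main results, and Section IV their consequences for GSSK. Section V lists open cases. The main proofs are in the Appendix.

### C. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf a_j$ for column $j$ of $\mathbf A$, and $W_2$ for the quadratic Wasserstein distance. Constants $C$ do not depend on the dimension. The saturated shrinkage function is $\mathcal H(x;\theta,\ell,\mu)=\arg\min_{\ell\le s\le\mu}\{\frac12(s-x)^2+\theta|s|\}$.

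## II. Problem Setup

### A. System Model

There are $n$ transmit and $m$ receive antennas. The large-scale gains $\beta_{ij}\ge0$ are i.i.d., with a law that may depend on $n$, and are known to the receiver. Given the gains, the entries $H_{ij}\sim\mathcal N(0,\beta_{ij})$ are independent. The receiver observes $\mathbf r=\sqrt{P_d}\,\mathbf H\mathbf s_0+\mathbf v$ with independent noise $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf I)$. The model of [1] is $\beta_{ij}\equiv1/n$.

### B. Estimation of the Channel Matrix

Training uses $T_t\ge n$ symbols of power $P_t$, with a pilot matrix satisfying $\mathbf S_t\mathbf S_t^T=T_t\mathbf I$ and independent standard Gaussian noise. Given the gains, the LMMSE estimate $\widehat H_{ij}$ and its error are independent Gaussians. The error variance is $\tilde\beta_{ij}=\beta_{ij}/(1+P_tT_t\beta_{ij})$. With $\mathbf A=\sqrt{P_d}\,\widehat{\mathbf H}$ we obtain

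$$\mathbf r=\mathbf A\mathbf s_0+\mathbf w,\qquad A_{ij}=\sqrt{\alpha_{ij}}\,G_{ij},\qquad w_i=\sigma_ig_i. \tag{2}$$

Here $\alpha_{ij}=P_d(\beta_{ij}-\tilde\beta_{ij})$ and $\sigma_i^2=1+P_d\sum_j\tilde\beta_{ij}s_{0,j}^2$. The $G_{ij},g_i$ are i.i.d. standard normal, independent of the gains and the signal.

### C. Data Detection via the Box-LASSO

Fix $\gamma>0$ and finite $\ell\le0\le\mu$ with $B=\mu-\ell>0$. The decoder outputs a minimizer $\widehat{\mathbf s}$ of (1) over $[\ell,\mu]^n$. The regularizer of [1] equals $2\gamma/P_d$ in this normalization.

### D. Technical Assumptions

**Assumption 1.** The powers $P_t,P_d>0$ are fixed and $m/n\to\eta\in(0,\infty)$. The signal is independent of the channel and the noise. Its empirical law $p_n$ satisfies $\mathbb E W_2^2(p_n,p_{s_0})\to0$, where $S_0\sim p_{s_0}$ has a finite second moment.

This allows i.i.d. signals, deterministic signals, and signals with an exact number of nonzero entries.

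**Assumption 2.** We have $n\mathbb E\tilde\beta_{11}\to\sigma_{\rm est}^2$. The measures $\Pi_n(\mathrm dx)=nx\,\mathbb P[\alpha_{11}\in\mathrm dx]$ converge weakly to a finite measure $\Pi$ on $[0,\infty)$.

The measure $\Pi$ records how much power is carried by links of each strength. Write

$$\Pi(\mathrm dx)=d\,\delta_0(\mathrm dx)+x\,\nu(\mathrm dx),\qquad c=\nu((0,\infty)),\qquad \sigma^2=1+P_d\sigma_{\rm est}^2\mathbb ES_0^2 .$$

Thus $d$ is the *diffuse power* and $c$ is the mean number of *strong links* per receive antenna.

### E. Figures of Merit

We study $\mathrm{MSE}=n^{-1}\|\widehat{\mathbf s}-\mathbf s_0\|^2$ and the joint empirical law $\mathsf Q_n=n^{-1}\sum_j\delta_{(s_{0,j},\widehat s_j)}$.

## III. Main Results

### A. Performance Characterization

Suppose first that $c<\infty$. The unknowns are the laws of two random convex functions $U,R:\mathbb R\to\mathbb R$ vanishing at $0$, and scalars $a,b,\zeta\ge0$ and $\omega\ge\sigma$. Take the following variables, all independent:

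- $S_0\sim p_{s_0}$ and standard normal $Z,Z'$;
- $N\sim\mathrm{Poisson}(\eta c)$ and $N'\sim\mathrm{Poisson}(c)$;
- weights $\xi_k$, each centered Gaussian with a variance drawn from $\nu/c$;
- copies $U_k$ of $U$ and $R_k$ of $R$.

Let $\varphi(e)=\gamma|S_0+e|$ if $S_0+e\in[\ell,\mu]$, and $\varphi(e)=\infty$ otherwise. The *cavity system* is

$$U(x)\doteq\max_e\Big\{(x+\zeta Z)e-\varphi(e)-\frac a2e^2-\sum_{k=1}^{N}R_k(-\xi_ke)\Big\}, \tag{3}$$

$$R(x)\doteq\max_y\Big\{(x+\omega Z')y-\frac{1+b}2y^2-\sum_{k=1}^{N'}U_k(\xi_ky)\Big\}, \tag{4}$$

$$\omega^2=\sigma^2+d\,\mathbb EX^2,\quad \zeta^2=\eta d\,\mathbb EY^2,\quad a\omega=\eta d\,\mathbb E[YZ'],\quad b\zeta=d\,\mathbb E[XZ]. \tag{5}$$

The symbol $\doteq$ means equality in law of random functions after subtracting the value at $x=0$. The variables $X$ and $Y$ are the maximizers in (3) and (4) at $x=0$. If $d=0$, we read (5) as $a=b=\zeta=0$ and $\omega=\sigma$.

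**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) There is a law $\mathsf Q_\Pi$, depending only on $(\Pi,\sigma,\eta,\gamma,\ell,\mu,p_{s_0})$, such that $\mathsf Q_n\to\mathsf Q_\Pi$ weakly in probability and

$$\operatorname*{plim}_{n\to\infty}\mathrm{MSE}=\int(s-s_0)^2\,\mathrm d\mathsf Q_\Pi(s_0,s).$$

With the other parameters fixed, both limits are continuous under weak convergence of $\Pi$.

(b) If $c<\infty$, the system (3)–(5) has exactly one solution, and its maximizer $X$ is almost surely unique. The law $\mathsf Q_\Pi$ is that of $(S_0,S_0+X)$. In particular,

$$\operatorname*{plim}_{n\to\infty}\mathrm{MSE}=\mathbb EX^2 .$$

*Proof.* See Appendices C–F. ∎

**Remark 1 (The Gaussian case).** If $c=0$, both sums are empty. Then $Y=\omega Z'/(1+b)$, $a(1+b)=\eta d$, and for $d>0$,

$$S_0+X=\mathcal H\Big(S_0+\frac{\omega Z}{\sqrt{\eta d}};\frac\gamma a,\ell,\mu\Big),\qquad \mathbb EX^2=\frac{\omega^2-\sigma^2}{d}.$$

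For $\beta_{ij}\equiv1/n$ we have $d=P_d\sigma_{\widehat H}^2$ in the notation of [1]. This is the formula of [1, Theorem 1], with $\lambda_\star=1/\omega$ and $\beta_\star=2\zeta/\sqrt d$.

**Remark 2 (Infinitely many strong links).** If $c=\infty$, move the mass of $\Pi$ on $(0,\delta)$ to $0$ and apply part (b). By part (a), the resulting MSE converges to the true limit as $\delta\to0$.

### B. Stability Without Strong Convexity

**Theorem 2.** Let $\mathbf r=\mathbf A\mathbf s_0+\mathbf w$ be any model with $m\le Ln$ and $\mathbb E\|\mathbf s_0\|^2\le Ln$ in which:

1. the columns are independent and $\|\sum_j\mathbb E\,\mathbf a_j\mathbf a_j^T\|\le L$;
2. given a $\sigma$-field $\mathcal F$ that determines $\mathbf s_0$, the vectors $\mathbf a_1,\dots,\mathbf a_n,\mathbf w$ are independent centered Gaussians, with $\mathrm{Cov}(\mathbf w\mid\mathcal F)\succeq\mathbf I$.

Let $0<\epsilon\le1/2$, and let $\psi_1,\dots,\psi_n$ be $\mathcal F$-measurable convex $\epsilon$-Lipschitz functions on $[\ell,\mu]$. Then

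$$\mathbb E\sup\frac1n\|\widehat{\mathbf s}-\widetilde{\mathbf s}\|_1\le\frac{C(L,B,\gamma)}{\sqrt{\log(1/\epsilon)}}.$$

The supremum is over minimizers $\widehat{\mathbf s}$ of $F$ and $\widetilde{\mathbf s}$ of $F+\sum_j\psi_j(s_j)$ on the box.

*Proof.* See Appendix B. ∎

Taking $\psi_j=0$ and $\epsilon\to0$ shows that $\widehat{\mathbf s}$ is almost surely unique.

**Corollary 1 (Arbitrary receive correlation).** Let the columns of $\mathbf H$ instead be independent $\mathcal N(\mathbf 0,\mathbf K_j)$, estimated by LMMSE from orthogonal pilots. Suppose $\operatorname{tr}\mathbf K_j\le L$, $\|\sum_j\mathbf K_j\|\le L$, $m\le Ln$ and $n\ge2$. For every deterministic $\mathbf s_0\in[-L,L]^n$,

$$\mathbb E\,|\mathrm{MSE}-\mathbb E\,\mathrm{MSE}|\le C(L,B,\gamma,P_d)/\sqrt{\log n}.$$

*Proof.* See Appendix C. ∎

## IV. GSSK Modulated Massive MIMO Systems

For GSSK, $\mathbf s_0\in\{0,1\}^n$, $S_0\sim\mathrm{Bernoulli}(\kappa)$ with $0<\kappa<1$, and $[\ell,\mu]=[0,1]$. An antenna is declared active if $\widehat s_j\ge t$, where $0<t<1$. As in [1], the element error rate $\mathrm{EER}_t$ is the miss rate plus the false-alarm rate.

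**Proposition 1.** Under Assumptions 1 and 2 with $c<\infty$,

$$\operatorname*{plim}\mathrm{EER}_t=\mathbb P[1+X<t\mid S_0=1]+\mathbb P[X\ge t\mid S_0=0].$$

If also $d=0$, then $\operatorname{plim}\mathrm{EER}_t\ge \mathrm e^{-\eta c}$ and $\operatorname{plim}\mathrm{MSE}\ge\kappa\,\mathrm e^{-\eta c}$.

*Proof.* Step 1 of Appendix D shows that $S_0+X$ has no atom at $t$, so Theorem 1 gives the limit. If $d=0$, then $S_0+X=0$ on the event $N=0$. This event is independent of $S_0$ and has probability $\mathrm e^{-\eta c}$. ∎

**Remark 3 (Failure of the Gaussian formula).** Let $\beta_{ij}=1/c$ with probability $c/n$, and $0$ otherwise. The entries have variance $1/n$, as in [1], but $d=0$. The floor above therefore holds for all powers and regularizers.

In contrast, let $c=0$ and $\eta>1$. The bound $b\le d/a$ from (12) below gives $a\ge(\eta-1)d$. Remark 1 then yields

$$(1-\eta^{-1/2})\sqrt{\mathbb EX^2}\le\frac{\sigma}{\sqrt{\eta d}}+\frac{\gamma}{(\eta-1)d}.$$

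This tends to $0$ as $P_t=P_d\to\infty$ with $\gamma$ fixed.

## V. Conclusion and Future Work

For Rayleigh fading with i.i.d. gains satisfying Assumption 2, the channel affects the limiting Box-LASSO error only through $\Pi$ and $\sigma$. The Gaussian formula is the case in which $\Pi$ is concentrated at zero. We have not treated infinite average power, complex channels, or unbounded boxes. We make no claim that the logarithmic rates above are sharp.

## Appendix

### A. Technical Tools

**CGMT** [5, Theorem 6.1]. Let $\mathbf C,\mathbf g_1,\mathbf g_2$ have i.i.d. standard normal entries, and let $\Xi$ be continuous on a product of compact sets. Over these sets, define the primary and auxiliary optimizations

$$\mathrm{PO}=\min_{\mathbf x}\max_{\mathbf y}\{\mathbf y^T\mathbf C\mathbf x+\Xi\},\qquad \mathrm{AO}=\min_{\mathbf x}\max_{\mathbf y}\{\|\mathbf x\|\mathbf g_1^T\mathbf y+\|\mathbf y\|\mathbf g_2^T\mathbf x+\Xi\}.$$

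Then $\mathbb P[\mathrm{PO}<t]\le2\mathbb P[\mathrm{AO}\le t]$. If the sets are convex and $\Xi$ is convex-concave, also $\mathbb P[\mathrm{PO}>t]\le2\mathbb P[\mathrm{AO}\ge t]$.

**Gaussian translation.** If $\mathbf w$ is Gaussian with covariance $\succeq\mathbf I$ and $\|\mathbf h\|\le K$, then Cauchy–Schwarz applied to the likelihood ratio gives

$$\mathbb P[\mathbf w+\mathbf h\in E]\le \mathrm e^{K^2/2}\,\mathbb P[\mathbf w\in E]^{1/2}. \tag{6}$$

**Mecke's formula.** For i.i.d. $T_0,T_1,\dots$ and an independent $N\sim\mathrm{Poisson}(\lambda)$,

$$\mathbb E\sum_{k=1}^Nf(T_k,\{T_l\}_{1\le l\le N,\,l\ne k})=\lambda\,\mathbb Ef(T_0,\{T_l\}_{1\le l\le N}).$$

We also use the standard Efron–Stein, Gaussian Poincaré, symmetrization and contraction inequalities [20].

### B. Stability Analysis (Proof of Theorem 2)

We may assume that $\epsilon$ is small. Put $\theta=\epsilon^{1/4}$, so that $2\epsilon\le\theta\le\gamma/2$. Let $\phi(t)=\gamma|t|$ on $[\ell,\mu]$, and $\phi=\infty$ elsewhere. Tildes refer to the perturbed problem.

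Let $\mathbf y(\mathbf x)$ be the optimal residual when the noise equals $\mathbf x$. It is the same for all minimizers. Set $\chi_j(\mathbf x)=\mathbf a_j^T\mathbf y(\mathbf x)$. The optimal cost with antenna $j$ deleted is

$$\Phi_j(\mathbf x)=\min\Big\{\tfrac12\Big\|\mathbf x-\sum_{k\ne j}(s_k-s_{0,k})\mathbf a_k\Big\|^2+\sum_{k\ne j}\phi(s_k)\Big\}.$$

This is a Moreau envelope. It is convex, and its gradient is the corresponding residual and is 1-Lipschitz. Hence

$$f_j(t)=\mathbf a_j^T\nabla\Phi_j\big(\mathbf w-(t-s_{0,j})\mathbf a_j\big)$$

is nonincreasing. Minimizing over $s_j$ last gives

$$\chi_j(\mathbf w)=f_j(\widehat s_j)\in\partial\phi(\widehat s_j),\qquad \tilde\chi_j(\mathbf w)=\tilde f_j(\tilde s_j)\in\partial\phi(\tilde s_j)+[-\epsilon,\epsilon]. \tag{7}$$

**Step 1: The residual is stable.** By (7) and monotonicity of $\partial\phi$,

$$\|\mathbf y-\tilde{\mathbf y}\|^2=-\sum_j(\chi_j-\tilde\chi_j)(\widehat s_j-\tilde s_j)\le\epsilon Bn.$$

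Symmetrization and contraction give

$$\mathbb E\sup_{\|\mathbf x\|\le1}\|\mathbf A^T\mathbf x\|_1\le\sqrt{Ln}+2\Big(\sum_j\mathbb E\|\mathbf a_j\|^2\Big)^{1/2}\le C\sqrt n. \tag{8}$$

Let $D_j=\{\mathbf x:|\chi_j(\mathbf x)-\tilde\chi_j(\mathbf x)|\ge\theta/2\}$. By Markov's inequality, $n^{-1}\sum_j\mathbb P[\mathbf w\in D_j]\le C\epsilon^{1/4}$.

**Step 2: Near-ties are rare.** Let $(p,p')$ be one of the intervals $(\ell,0)$ and $(0,\mu)$, and let $\lambda=\pm\gamma$ be the slope of $\phi$ on it. Define

$$E_j=\{\mathbf x:|\mathbf a_j^T\nabla\Phi_j(\mathbf x)-\lambda|\le\theta\}.$$

Given $\mathcal F$, $\mathbf w$ and the other columns, $\mathbf a_j^T\nabla\Phi_j(\mathbf w)$ is a centered Gaussian, possibly zero. Every centered Gaussian density is at most $1/(\sqrt{2\pi\mathrm e}\,|x|)$ at $x$. Therefore $\mathbb P[\mathbf w\in E_j]\le\theta/\gamma$.

**Step 3: Translating the noise.** Fix $u\in(p,p')$ and suppose $\widehat s_j<u<\tilde s_j$. By (7),

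$$f_j(u)\le\lambda,\qquad \tilde f_j(u)\ge\lambda-\epsilon .$$

Either $\mathbf w-(u-s_{0,j})\mathbf a_j\in E_j$, or $f_j(u)<\lambda-\theta$.

In the second case, use the noise $\mathbf w'=\mathbf w-(u-p)\mathbf a_j$. This replaces $f_j(t)$ by $f_j(t+u-p)$, and likewise for $\tilde f_j$. Let $t,\tilde t$ be the $j$th entries of minimizers for this noise, and apply (7).

- If $t\ge p$, then $\chi_j(\mathbf w')\le f_j(u)<\lambda-\theta$.
- If $t<p$, then $p=0$ and $\lambda=\gamma$, so $\chi_j(\mathbf w')\le-\gamma<\lambda-\theta$.
- If $\tilde t\le p$, then $\tilde\chi_j(\mathbf w')\ge\tilde f_j(u)\ge\lambda-\epsilon$.
- If $\tilde t>p$, every element of $\partial\phi(\tilde t)$ is at least $\lambda$, so again $\tilde\chi_j(\mathbf w')\ge\lambda-\epsilon$.

Thus $\mathbf w'\in D_j$. The case $\tilde s_j<u<\widehat s_j$ is symmetric, with $p'$ in place of $p$.

**Step 4: Conclusion.** If $u$ lies strictly between $\widehat s_j$ and $\tilde s_j$ for some minimizers, then one of three translates of $\mathbf w$ lies in the corresponding set $E_j$ or $D_j$. The sets and the shifts depend only on $(\mathcal F,\mathbf A)$. Each shift has norm at most $(B+|s_{0,j}|)\|\mathbf a_j\|$. Averaged over $j$, this exceeds $K$ with probability at most $C/K$.

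Apply (6) conditionally on $(\mathcal F,\mathbf A)$, and then Jensen's inequality:

$$\frac1n\sum_j\mathbb P[u\text{ lies strictly between some }\widehat s_j,\tilde s_j]\le\frac CK+C\mathrm e^{K^2/2}\epsilon^{1/8}.$$

Take $K^2=\frac18\log(1/\epsilon)$ and integrate over $u\in(\ell,\mu)$. ∎

### C. Comparison of Channel Models

A *test function* $\psi(s_0,s)$ is bounded, continuous, nonnegative, and convex and 1-Lipschitz in $s\in[\ell,\mu]$. Put

$$\Psi(\mathbf s)=\frac1n\sum_j\psi(s_{0,j},s_j),\qquad V(\epsilon)=\min_{\mathbf s\in[\ell,\mu]^n}\{F(\mathbf s)/n+\epsilon\Psi(\mathbf s)\}.$$

If $\widetilde{\mathbf s}$ attains $V(\epsilon)$, then $\Psi(\widetilde{\mathbf s})\le(V(\epsilon)-V(0))/\epsilon\le\Psi(\widehat{\mathbf s})$. Theorem 2 therefore gives

$$\mathbb E\Big|\Psi(\widehat{\mathbf s})-\frac{V(\epsilon)-V(0)}\epsilon\Big|\le\frac C{\sqrt{\log(1/\epsilon)}}. \tag{9}$$

**Lemma 1.** In the setting of Theorem 2, suppose also that $\mathbf w$ and the pairs $(\mathbf a_j,s_{0,j})$ are independent. Suppose $|s_{0,j}|\le L$, $\mathbb E\|\mathbf a_j\|^4\le L$, and $\mathbf w$ is Gaussian with covariance $\preceq L\mathbf I$. Then $\operatorname{Var}V(\epsilon)\le C/n$ for $0\le\epsilon\le1$.

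*Proof.* Let $\mathbf y$ be the optimal residual, and $\mathbf y^{(j)}$ the one with antenna $j$ deleted. Comparison with $\mathbf s=\mathbf 0$ gives $\mathbb E\|\mathbf y\|^2\le Cn$.

Since $\nabla\tilde\Phi_j$ is 1-Lipschitz, $\|\mathbf y-\mathbf y^{(j)}\|\le C\|\mathbf a_j\|$, and the deletion changes $nV$ by at most $C(1+|\mathbf a_j^T\mathbf y^{(j)}|+\|\mathbf a_j\|^2)$. By independence of $\mathbf a_j$ and $\mathbf y^{(j)}$,

$$\sum_j\mathbb E(\mathbf a_j^T\mathbf y^{(j)})^2\le2L\,\mathbb E\|\mathbf y\|^2+2L\sum_j\mathbb E\|\mathbf y-\mathbf y^{(j)}\|^2\le Cn.$$

Apply Efron–Stein to the pairs, and the Poincaré inequality to $\mathbf w$, using $\nabla_{\mathbf w}(nV)=\mathbf y$. ∎

*Proof of Corollary 1.* The estimate and error of column $j$ are independent Gaussians with covariances $\preceq\mathbf K_j$. Hence Theorem 2 and Lemma 1 apply, with a larger $L$. Take $\psi$ proportional to $(s-s_0)^2$ on the relevant bounded set, and $\epsilon=\frac12n^{-1/4}$ in (9). ∎

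Call a sequence of models of the form (2) *admissible* with limits $(\Pi,\sigma)$ if:

- the $\alpha_{ij}$ are i.i.d., with $\Pi_n\to\Pi$;
- the signal is independent of them and converges as in Assumption 1;
- $\sigma_i\ge1$ and $n^{-1}\sum_i\mathbb E(\sigma_i-\sigma)^2\to0$;
- $(\mathbf G,\mathbf g)$ is independent of all these variables.

Theorem 2 applies to such models, with one $L$ for all large $n$. The model of Section II is admissible. Indeed, the variables $n\tilde\beta_{ij}\le1/P_t$ are i.i.d., so truncating the signal and computing a variance gives $\mathbb E|\sigma_i^2-\sigma^2|\to0$.

**Lemma 2.** Consider two admissible models with the same dimensions, $p_{s_0}$, $\Pi$ and $\sigma$. If $\mathsf Q_n$ converges weakly in probability to a deterministic law in one, it converges to that law in the other.

*Proof.* The test functions $f(s_0)(s-u)_+$, with $f$ continuous and $0\le f\le1$, determine a joint law once its first marginal is known. By tightness and (9), it suffices to prove the following for fixed $\epsilon\in[0,1/2]$: each cost $V(\epsilon)$ concentrates about its mean in $L^1$, and the two means differ by $o(1)$.

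*Truncation.* Changing the model changes $\sqrt{2nV}$ by at most the supremum over the box of the norm of the change in $\mathbf r-\mathbf A\mathbf s$. Also $\mathbb EV\le C$. Hence each of the following steps changes $V$ by an arbitrarily small amount in $L^1$, for large $n$.

1. Replace $\mathbf w$ by $\sigma\mathbf g$.
2. Replace $\mathbf s_0$ by an optimally rearranged i.i.d. sample $\mathbf s_0'$ from $p_{s_0}$, clipped at a large level. Here $\mathbb E\|\mathbf A(\mathbf s_0-\mathbf s_0')\|^2\le C\,\mathbb E\|\mathbf s_0-\mathbf s_0'\|^2$. The columns are exchangeable, so the rearrangement does not affect the law of $V$.
3. Replace $\alpha_{ij}$ by $\min(\alpha_{ij},M)$ for large $M$. The change $\Delta$ in $\mathbf A$ satisfies $\mathbb E(\sum_j|\Delta_{ij}|)^2\le\delta+\delta^2/M$, where $\delta=\Pi_n((M,\infty))$.

The two truncated power measures still have a common weak limit. Lemma 1 now gives concentration.

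*Smoothing.* Let $F_\epsilon=F+n\epsilon\Psi$, and let $\mathbf u$ be uniform on the box. For $\vartheta>0$ put $J=-\vartheta^{-1}\log\mathbb E_{\mathbf u}\,\mathrm e^{-\vartheta F_\epsilon(\mathbf u)}$. Restrict the integral to $(1-\delta)\widetilde{\mathbf s}+\delta[\ell,\mu]^n$, where $0<\delta<1$. Convexity and Jensen's inequality give

$$0\le\mathbb EJ/n-\mathbb EV(\epsilon)\le C\delta+\vartheta^{-1}\log(1/\delta).$$

It is thus enough to compare $\mathbb EJ$ for fixed $\vartheta$.

*Swapping.* Exchange the entries of the two matrices one at a time. Let $f(x)$ be the mean of $J$ when the current entry $A_{ij}$ equals $x$. Write $\langle\cdot\rangle$ for the Gibbs average and $y_i=w_i-\sum_kA_{ik}(s_k-s_{0,k})$. The first three derivatives of $J$ in $x$ are bounded by $C(1+\langle|y_i|^3\rangle)$.

The Gibbs measure is the one without row $i$, reweighted by $\mathrm e^{-\vartheta y_i^2/2}$. This weight decreases in $|y_i|$, so it can only lower the mean of $|y_i|^3$. The measure without row $i$ is independent of that row, and $\mathbb E(\sum_k\alpha_{ik})^2\le C$. Hence $|f''(x)|+|f'''(x)|\le C(1+|x|^3)$.

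It follows that

$$h(\alpha)=\frac{\mathbb Ef(\sqrt\alpha Z)-f(0)}{\alpha}=\frac12\int_0^1\mathbb Ef''(\sqrt{t\alpha}\,Z)\,\mathrm dt$$

is bounded and $\frac12$-Hölder on $[0,M]$, uniformly over $n$ and all swaps. One swap changes $\mathbb EJ$ by $n^{-1}\int h\,\mathrm d(\Pi_n-\Pi_n')$, which is uniformly $o(1/n)$. The $mn$ swaps change it by $o(n)$. ∎

### D. Analysis of the Cavity System

Let $c<\infty$. When $d=0$, we also allow a term $\frac\epsilon2(S_0+e)^2$ in $\varphi$, with $\epsilon\ge0$. When $d>0$, we keep $\epsilon=0$.

Let $\mathcal T$ be the alternating Galton–Watson tree, rooted at either type of vertex, defined as follows. Transmit vertices have marks $(S_0,Z)$ and $\mathrm{Poisson}(\eta c)$ children. Receive vertices have marks $Z'$ and $\mathrm{Poisson}(c)$ children. Edges have weights $\xi$.

**Lemma 3.** The system (3)–(5) has exactly one solution, and $X$ is almost surely unique. The variables $X,Y$ can be realized as measurable functions of $\mathcal T$. Evaluating them at the root, and at each neighbor $k$ after re-rooting, gives almost surely

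$$q:=\zeta Z-aX+\sum_k\xi_kY_k\in\partial\varphi(X),\qquad (1+b)Y=\omega Z'-\sum_k\xi_kX_k, \tag{10}$$

at transmit and receive roots respectively. If $d=0$, the law of $(S_0,X)$ is continuous at $\epsilon=0$.

*Proof.* **Step 1: Basic properties.** The function in (3) is $(|S_0|+B)$-Lipschitz. The function in (4) is continuously differentiable, with

$$(1+b)|R'(x)|\le|x|+\omega|Z'|+\sum_k|\xi_k|\operatorname{Lip}(U_k). \tag{11}$$

These bounds justify the expectations below.

As a function of $\omega Z'$, the maximizer $Y$ is nondecreasing and 1-Lipschitz, with slope $1/(1+b)$ when $N'=0$. If $a,\zeta>0$, then $X$ is a nondecreasing $1/a$-Lipschitz function of $\zeta Z$. Its derivative vanishes almost everywhere on $\{S_0+X=0\}$. Gaussian integration by parts gives

$$\frac{\mathrm e^{-c}}{1+b}\le\frac{\mathbb E[YZ']}\omega\le1,\qquad 0\le\frac{\mathbb E[XZ]}\zeta\le\frac{\mathbb P[S_0+X\ne0]}a. \tag{12}$$

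In particular, every solution with $d>0$ has $a,\zeta>0$.

Fix $u\in(\ell,\mu)\setminus\{0\}$ and let $\epsilon=0$. We claim that $u-S_0$ is almost surely not a maximizer in (3) at $x=0$. If $\zeta>0$, stationarity at that point would fix the value of $Z$. If $d=0$, it would require

$$\sum_k\xi_kR_k'\big(-\xi_k(u-S_0)\big)=\pm\gamma .$$

Translating the argument of $R_k'$ amounts to translating its Gaussian mark. So, given $(S_0,N,\xi_1,\xi_2,\dots)$, these derivatives have a law absolutely continuous with respect to that of $(R_k'(0))_k$. But $\sum_k\xi_kR_k'(0)$ is a mixture of centered Gaussians and has no atom at $\pm\gamma$. This proves the claim.

The maximizers form an interval, so applying the claim to rational $u$ shows that $X$ is unique. For $\epsilon>0$, strict concavity gives the same conclusion.

**Step 2: Existence.** Give functions the topology of locally uniform convergence. Let $\mathcal C$ be the set of laws of convex $U$ with $U(0)=0$ and $\operatorname{Lip}(U)$ stochastically dominated by $|S_0|+B$. It is convex and weakly compact.

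Applying (4) and then (3) maps $\mathcal C$ into itself. This map is continuous in the law, the scalars and $\epsilon$. To see this, use a Skorokhod coupling and note that (4) is strongly concave while (3) has a compact domain. For $d=0$, the Schauder–Tychonoff theorem gives a solution.

For $d>0$, fix a small $a_0>0$ and update the scalars as well:

$$\omega\mapsto\sqrt{\sigma^2+d\,\mathbb EX^2},\quad \zeta\mapsto\sqrt{\eta d\,\mathbb EY^2},\quad a\mapsto\max\Big\{a_0,\frac{\eta d\,\mathbb E[YZ']}\omega\Big\},\quad b\mapsto\frac{d\,\mathbb E[XZ]}\zeta.$$

By (11) and (12), the update preserves a box

$$a\in[a_0,\eta d],\quad b\in[0,d/a_0],\quad \omega\in[\sigma,\bar\omega],\quad \zeta\in[\zeta_0,\bar\zeta],$$

where $\zeta_0>0$ and $\bar\omega,\bar\zeta$ do not depend on $a_0$. It is continuous by uniform integrability, so the joint map has a fixed point.

At that point, (12) gives $1/(1+b)\le Ca$, and (11) then gives $\zeta\le Ca$. The event $S_0+X\ne0$ requires

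$$\Big|\zeta Z+aS_0+\sum_k\xi_kR_k'(\xi_kS_0)\Big|>\gamma .$$

By (11) and Markov's inequality, this has probability at most $Ca$. Now (12) gives $b\le C$, and hence $a\ge1/C$. These constants do not depend on $a_0$. For small $a_0$ we thus have $a>a_0$, and (5) holds.

**Step 3: Uniqueness.** Given a solution, Kolmogorov's extension theorem attaches a function to every vertex of $\mathcal T$ so that (3) and (4) hold pathwise. The decorated subtrees of the root are i.i.d. and independent of the root's marks, degree and edge weights.

Take two solutions, possibly equal, and attach their functions conditionally independently given $\mathcal T$. The doubly decorated tree has the same branching property. Tildes now denote the second solution.

For independent $U,R,\xi$, consider the *edge equations*

$$y=R'(-\xi e),\qquad e\in\partial U(\xi y). \tag{13}$$

They say that $e$ maximizes (3) at $x=0$ with one extra child $(\xi,R)$. By Step 1 and Mecke's formula, they almost surely have a unique solution. (If $c=0$, no edge terms occur below.)

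The optimality conditions at a root are (10), with $Y_k=R_k'(-\xi_kX)$ or with suitable $X_k\in\partial U_k(\xi_kY)$. In both cases the pair on edge $k$ solves (13), with the root's function computed without child $k$. Mecke's formula therefore gives

$$\mathbb E\Big[(X-\tilde X)\sum_k\xi_k(Y_k-\tilde Y_k)\Big]=\eta c\,\mathbb E[\xi(e-\tilde e)(y-\tilde y)]=\eta\,\mathbb E\Big[(Y-\tilde Y)\sum_k\xi_k(X_k-\tilde X_k)\Big].$$

Insert this identity and (10) into $\mathbb E[(X-\tilde X)(q-\tilde q)]\ge0$. For $d=0$ we get $\mathbb E(Y-\tilde Y)^2\le0$. For $d>0$, using (5), we get

$$\eta d\,\mathbb E(Y-\tilde Y)^2\le(b+\tilde b)\big(\eta d\,\mathbb E[Y\tilde Y]-\zeta\tilde\zeta\big)+(a+\tilde a)\big(\sigma^2+d\,\mathbb E[X\tilde X]-\omega\tilde\omega\big).$$

Both terms on the right are nonpositive by Cauchy–Schwarz. The second vanishes only if $(\sigma,\sqrt dX)$ and $(\sigma,\sqrt d\tilde X)$ are proportional, which forces $X=\tilde X$. In all cases, then, $Y=\tilde Y$ and the scalars agree.

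At a receive root we have shown that $R'(0)=\tilde R'(0)$ almost surely. Translating the independent mark $Z'$ by $x/\omega$ preserves null sets, so $R'(x)=\tilde R'(x)$ almost surely for all rational $x$. Thus $R=\tilde R$, and then $U=\tilde U$. The solution is unique.

**Step 4: Measurability and continuity.** Two conditionally independent copies that coincide are measurable with respect to the conditioning. Hence $U,R,X,Y$ are functions of $\mathcal T$. By Mecke's formula, re-rooting at a neighbor preserves almost sure statements. By uniqueness in (13), the value computed at that neighbor is the $X_k$ or $Y_k$ of Step 3. This proves (10).

Finally, let $d=0$ and $\epsilon\to0$. By compactness and continuity, every limit point of the solutions solves the system at $\epsilon=0$. Uniqueness of that solution and of its maximizer gives convergence of the law of $(S_0,X)$. ∎

### E. PO and AO for a Canonical Channel

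For $c<\infty$, consider the admissible model with an i.i.d. signal, $\mathbf w=\sigma\mathbf g$, and

$$\mathbf A=\mathbf A_1+\sqrt{d/n}\,\mathbf G.$$

The entries of $\mathbf A_1$ are independent, distributed as $\xi$ with probability $c/n$ and zero otherwise.

**Lemma 4.** In this model, $\mathsf Q_n$ converges weakly in probability to the law of $(S_0,S_0+X)$.

*Proof.* If $d=0$, first add $\frac\epsilon2\|\mathbf s\|^2$ to $F$, with $\epsilon>0$.

**Step 1: Identifying the PO and AO.** Put $\mathbf e=\mathbf s-\mathbf s_0$, let $\varphi_j$ be $\varphi$ with $S_0=s_{0,j}$, and define

$$\Xi(\mathbf e,\mathbf y)=\sum_j\varphi_j(e_j)-\mathbf y^T\mathbf A_1\mathbf e-\tfrac12\|\mathbf y\|^2 .$$

The objective equals $\max_{\mathbf y}\{\mathbf y^T(\sigma\mathbf g-\sqrt{d/n}\,\mathbf G\mathbf e)+\Xi\}$. By (8), with probability tending to one, the restriction $\|\mathbf y\|\le n$ changes it nowhere on the box.

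Condition on $(\mathbf A_1,\mathbf s_0)$ and take $\mathbf C=[\mathbf G,\mathbf g]$. With $\omega_n(\mathbf e)=(\sigma^2+d\|\mathbf e\|^2/n)^{1/2}$, the AO objective is

$$\mathcal L(\mathbf e,\mathbf y)=\Xi(\mathbf e,\mathbf y)+\omega_n(\mathbf e)\,\mathbf y^T\mathbf z'-\|\mathbf y\|\big(\sqrt{d/n}\,\mathbf z^T\mathbf e+\sigma z_0\big),$$

where $\mathbf z,\mathbf z',z_0$ are independent and standard normal. If $d=0$, the PO already has this form without the $z_0$ term, and no comparison is needed.

**Step 2: An approximate saddle point.** Choose bounded functions $T^*,Y^*$ of a finite-depth neighborhood of the root of $\mathcal T$ such that

$$\mathbb E|T^*-X-q|\le\delta,\qquad \mathbb E(Y^*-Y)^2\le\delta .$$

Set $X^*=\operatorname{prox}_\varphi(T^*)$ and $q^*=T^*-X^*\in\partial\varphi(X^*)$. We have $X=\operatorname{prox}_\varphi(X+q)$ and $|X^*-X|\le B$. So $X^*\to X$ in $L^2$ and $q^*\to q$ in $L^1$ as $\delta\to0$.

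Mecke's formula gives

$$\mathbb E\sum_k|\xi_k||Y_k^*-Y_k|=\eta\,\mathbb E\Big[|Y^*-Y|\sum_k|\xi_k|\Big]\to0.$$

Likewise $\sum_k\xi_k(X_k^*-X_k)\to0$ in $L^1$, and also in $L^2$ because it is dominated by $B\sum_k|\xi_k|$. Thus the starred variables satisfy the two equations in (10) up to vanishing errors in $L^1$ and $L^2$ respectively.

Mark the bipartite graph of $\mathbf A_1$ with $(s_{0,j},z_j)$ and $z_i'$. Evaluate the starred functions at its vertices to obtain $\mathbf e^*,\mathbf q^*,\mathbf y^*$, setting $T^*=Y^*=0$ where the neighborhood has a cycle.

Fixed-depth neighborhoods of two distinct vertices converge in total variation to independent trees. Empirical averages of bounded local functions therefore converge in probability to their tree means. The same holds for the unbounded functions used here, by uniform integrability of $s_{0,j}^2$, the squared Gaussian marks, $\sum_i|A_{1,ij}|$ and $(\sum_j|A_{1,ij}|(|s_{0,j}|+B))^2$.

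Below, $o(\cdot)$ refers to convergence in probability as $n\to\infty$ and then $\delta\to0$. By (5) and (10),

$$\Big\|\mathbf q^*-\mathbf A_1^T\mathbf y^*+\frac{d\,\mathbf y^{*T}\mathbf z'}{n\,\omega_n(\mathbf e^*)}\mathbf e^*-\sqrt{d/n}\,\|\mathbf y^*\|\,\mathbf z\Big\|_1=o(n), \tag{14}$$

$$\|\omega_n(\mathbf e^*)\mathbf z'-\mathbf A_1\mathbf e^*-(1+b)\mathbf y^*\|=o(\sqrt n),\qquad \sqrt{d/n}\,\mathbf z^T\mathbf e^*+\sigma z_0=b\|\mathbf y^*\|+o(\sqrt n). \tag{15}$$

**Step 3: Bounds on the AO.** Let $v=\mathbb E\varphi(X)+\frac\eta2\mathbb EY^2$. Use (15) and the identity $\max_{\mathbf y}\{\mathbf y^T\mathbf x-t\|\mathbf y\|-\frac12\|\mathbf y\|^2\}=\frac12(\|\mathbf x\|-t)_+^2$ to get

$$\max_{\mathbf y}\mathcal L(\mathbf e^*,\mathbf y)=nv+o(n),\qquad \mathcal L(\mathbf e^*,\mathbf y^*)=nv+o(n).$$

The vector in (14) is a subgradient of $\mathcal L(\cdot,\mathbf y^*)$ at $\mathbf e^*$. For small $\delta$, this function is strongly convex on the box with probability tending to one, with a modulus independent of $n$ and $\delta$. For $d=0$ this follows from $\epsilon>0$. For $d>0$ it follows from

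$$\mathbf y^{*T}\mathbf z'/n=a\omega/d+o(1),\qquad \nabla^2\omega_n\succeq\frac{d\sigma^2}{n\,\omega_n^3}\mathbf I,$$

since $a>0$ and $\omega_n$ is bounded on the box. As $\|\mathbf e-\mathbf e^*\|_\infty\le B$, there is $c_0>0$ such that, uniformly on the box,

$$\max_{\mathbf y}\mathcal L(\mathbf e,\mathbf y)\ge\mathcal L(\mathbf e,\mathbf y^*)\ge nv+c_0\|\mathbf e-\mathbf e^*\|^2-o(n).$$

**Step 4: Returning to the PO.** Fix a test function and $\tau>0$. Let $\mathcal S$ be the compact set of feasible $\mathbf e$ with

$$|\Psi(\mathbf s_0+\mathbf e)-\mathbb E\psi(S_0,S_0+X)|\ge\tau .$$

For small $\delta$, with probability tending to one, every $\mathbf e\in\mathcal S$ has $\|\mathbf e-\mathbf e^*\|\ge\tau\sqrt n/2$. The AO over $\mathcal S$ then exceeds $n(v+c_0\tau^2/8)$, while the AO over the whole box is below $n(v+c_0\tau^2/16)$.

The two CGMT inequalities transfer these bounds to the PO. Its minimizer therefore avoids $\mathcal S$ with probability tending to one. This proves the lemma for $d>0$, and its regularized version for $d=0$. In the latter case let $\epsilon\to0$, using Theorem 2 and the continuity in Lemma 3. ∎

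### F. Error Analysis (Proof of Theorem 1)

For $c<\infty$, Lemmas 2–4 give the convergence of $\mathsf Q_n$ and its description in part (b).

For general $\Pi$, choose $\Pi^k\to\Pi$ with finitely many strong links on average, as in Remark 2. The laws $\mathsf Q_{\Pi^k}$ are tight. Pass to any subsequence along which they converge, say to $\mathsf Q$.

At size $n$, use the canonical model for $\Pi^{k(n)}$, where $k(n)\to\infty$ slowly along that subsequence. If the growth is slow enough, this model is admissible with limits $(\Pi,\sigma)$, and its empirical law converges to $\mathsf Q$ in probability. By Lemma 2, the same holds for every admissible model with these limits. Thus $\mathsf Q$ does not depend on the subsequence, and we call it $\mathsf Q_\Pi$.

Every finite $\Pi$ is now realized by an admissible model with a known limit. The same diagonal argument therefore applies to any sequence $\Pi^k\to\Pi$, and proves continuity.

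Finally, $\widehat s_j$ is bounded, the signal converges in $W_2$, and every $\mathsf Q_\Pi$ has first marginal $p_{s_0}$. Convergence and continuity of the joint law thus imply convergence and continuity of the MSE. ∎
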